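# The number of redundant quadratic constraints needed for an exact relaxation over a polygon

Claude

*Autonomous unpublished manuscript*

**Abstract** Burer and Yang showed that the SDP-RLT relaxation of quadratic minimization over a polygon inscribed in the unit circle becomes exact when the redundant constraint $\|x\|^2\le 1$ is added. This paper determines how far that device extends. For every convex polygon with $m\ge5$ vertices, we identify the unique smallest family of redundant quadratic constraints that makes the relaxation exact for all objectives. The family has one member if the vertices lie on a conic. Otherwise it has between $m-3$ and $\binom{m-3}{2}$ members. Both bounds are attained for every $m\ge 6$, the upper one whenever no six vertices lie on a conic. With the best $N$ redundant constraints, the worst relative gap over all polygons is $\Theta(1/N)$. For polytopes of dimension at least three other than tetrahedra, no linear matrix inequality in the variables $(x,X)$ is exact.

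**Keywords** Trust-region subproblem · Semidefinite programming · Reformulation-linearization technique · Convex polygons · Lower bounds

**Mathematics Subject Classification** 90C20 · 90C22 · 90C26 · 52A10

## 1 Introduction

The *extended trust region subproblem* asks for the minimum of a possibly nonconvex quadratic over the part of the unit ball of $\mathbb R^n$ cut out by affine functions $\ell_i(x):=b_i-a_i^Tx$:

$$v(T_m):=\min_x\left\{x^TQx+c^Tx:\ \|x\|\le1,\ \ \ell_i(x)\ge0\ \ (i=1,\dots,m)\right\}.\tag{$T_m$}$$

To state its relaxations, let

$$\hat x:=\binom1x,\qquad Y:=\begin{pmatrix}1&x^T\\x&X\end{pmatrix}.$$

We identify a *quadratic* $q$, meaning a polynomial of degree at most two, with the symmetric matrix satisfying $q(x)=\hat x^Tq\,\hat x$. Its linearization is $q\bullet Y$. We call $q$ *valid* for a compact set $F$ if $q\ge0$ on $F$. A relaxation is *exact* if its feasible set is

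$$\mathcal H(F):=\operatorname{conv}\{\hat x\hat x^T:x\in F\},$$

or equivalently, if it has no gap for any $(Q,c)$.

The standard relaxation of $(T_m)$ combines a semidefinite constraint with SOC-RLT and RLT constraints:

$$v(R_m):=\min_{x,X}\left\{Q\bullet X+c^Tx:\ \begin{array}{l}Y\succeq0,\quad \operatorname{trace}(X)\le1\\ \|b_ix-Xa_i\|\le\ell_i(x)\quad(1\le i\le m)\\ (\ell_i\ell_j)\bullet Y\ge0\quad(1\le i<j\le m)\end{array}\right\}.\tag{$R_m$}$$

Sturm and Zhang [14] proved exactness for $m=1$. Burer and Anstreicher [5], building on Ye and Zhang [16], proved it for two parallel constraints. Burer and Yang [6, Prop. 3] proved it for every $m$, provided that no two linear constraints are active at a feasible point of the open ball.

The last result has an application in which the ball is not part of the problem. If a polygon is inscribed in the unit circle, then $\|x\|\le1$ is redundant, yet adding it closes the gap [6, Sect. 5]. One may hope that a few well-chosen redundant ellipses would do the same for other polygons.

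In this paper, we determine how many redundant constraints are needed. For a compact convex set $F$ with nonempty interior and a family $\mathcal G$ of valid quadratics, define

$$\mathcal R(F,\mathcal G):=\left\{Y\succeq0:\ \begin{array}{ll}(fg)\bullet Y\ge0&\text{for all valid affine }f,g\\ q\bullet Y\ge0&\text{for all }q\in\mathcal G\end{array}\right\}.$$

For a polygon, the first group of inequalities amounts to the usual RLT constraints. For a convex polygon $P$ with $m$ vertices, let $\kappa(P)$ be the least size of a family $\mathcal G$ with $\mathcal R(P,\mathcal G)=\mathcal H(P)$.

It is known that $\kappa(P)=0$ for triangles and quadrilaterals [1,4], and that $\kappa(P)\le1$ for polygons inscribed in an ellipse [6]. For general polygons, Anstreicher and Burer [1] represent $\mathcal H(P)$ using a triangulation and one auxiliary semidefinite matrix per triangle. We know of no earlier description without auxiliary variables for general polygons, and our lower bounds concern only such descriptions.

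We will show that the constraints needed are precisely the conics that enclose $P$ and pass through at least five of its vertices. If these conics pass through $k_1,k_2,\dots$ vertices, then, whatever the shape of $P$,

$$\sum_r\binom{k_r-3}{2}=\binom{m-3}{2}.$$

The inscribed polygons of [6] correspond to a sum with one term. Our main result (Corollary 1) is that, unless all vertices lie on one conic,

$$m-3\ \le\ \kappa(P)\ \le\ \binom{m-3}2,$$

and that both bounds are sharp. The last section treats approximate relaxations, planar instances of $(T_m)$ with a curved boundary, and polytopes of higher dimension.

Two lines of earlier work inform the proofs. Classifying extreme valid quadratics by their zeros is the method used for other planar sets in [15,17]. On the combinatorial side, Leroux and Rademacher [10, Thm. 3.8] show that, for $m$ generic points, exactly $2\binom{m-3}2$ quadratics up to positive scaling vanish at five of the points and are positive at the rest. For a generic convex polygon, our identity says that exactly half of these are valid on the whole polygon. Our double count is modeled on the count of simplices in triangulations of cyclic polytopes [11]. The alternative "one, or at least $m-3$" resembles the de Bruijn–Erdős theorem [7].

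## 2 Burer and Yang's pentagon revisited

We first isolate the constraint that does the work in [6]. Let $P=\{x:\ell_i(x)\ge0,\ i=1,\dots,m\}$ be a polygon in the unit disk. By Farkas' lemma, every valid affine function is a nonnegative combination of the $\ell_i$. Hence $\mathcal R(P,\emptyset)$ is given by $Y\succeq0$ and the RLT constraints.

A valid second-order cone constraint is a family of valid linear inequalities, so its SOC-RLT constraints already hold on $\mathcal R(P,\emptyset)$. The feasible set of $(R_m)$ is therefore $\mathcal R(P,\{1-\|x\|^2\})$. In particular, the gap for the regular pentagon in [6] is closed by the single inequality $\operatorname{trace}(X)\le1$.

Now consider the hexagon with vertices

$$(1,0),\quad(\tfrac35,\tfrac45),\quad(0,1),\quad(-\tfrac35,\tfrac35),\quad(-1,0),\quad(0,-1).$$

Only the fourth vertex is off the unit circle. The edges are $a_i^Tx\le1$, where

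$$a_1,\dots,a_6=(1,\tfrac12),\ (\tfrac13,1),\ (-\tfrac23,1),\ (-1,\tfrac23),\ (-1,-1),\ (1,-1).$$

Each of the concave quadratics

$$q_1=1-\|x\|^2,\qquad q_2=q_1+\tfrac79x_1x_2,\qquad q_3=q_1+\tfrac7{27}x_2(x_1+3x_2-3)$$

vanishes at five vertices and is positive at the sixth. So each defines a redundant ellipse. The point

$$\bar x=0,\qquad\bar X=\frac1{10}\begin{pmatrix}5&-1\\-1&5\end{pmatrix}$$

satisfies $\operatorname{trace}(\bar X)=1$ and $1+a_i^T\bar Xa_j\ge0$ for all $i,j$, and is thus feasible for $(R_6)$. It gives $q_2\bullet\bar Y=-7/90$, whereas $\min_Pq_2=0$. The results below show that $q_1,q_2,q_3$ together give an exact relaxation, and that every finite exact family contains all three.

## 3 Preliminaries

Let $P$ be a convex polygon with vertices $v_1,\dots,v_m$ in cyclic order. We often refer to a vertex by its index.

By a *conic* we mean a quadratic on $\mathbb R^2$ whose $3\times3$ matrix has one positive and two negative eigenvalues. Positive multiples are identified. For a conic $q$, we have

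$$\{z\in\mathbb R^3:z^Tqz\ge0\}=L\cup-L,$$

where $L$ is linearly isomorphic to the second-order cone. If $q$ is valid for a convex set $F$, then the connected set $\{\hat x:x\in F\}$ lies in one of these two cones, and we choose $L$ to be that one. The region $\{x:\hat x\in L\}$ is bounded by an ellipse, a parabola, or a branch of a hyperbola. Define

$$V(q):=\{i:q(v_i)=0\},\qquad\mathcal E(P):=\{\text{conics }q\text{ valid for }P:\ |V(q)|\ge5\}.$$

We will use the classical fact that five or fewer points of the projective plane, no three collinear, impose independent conditions on the six-dimensional space of quadratic forms.

**Lemma 1** *(a) A conic that vanishes at five vertices of $P$ and is nonnegative at all vertices is valid for $P$.*

*(b) The quadratics vanishing at five given vertices are the real multiples of one conic. This conic is positive in the interior of the pentagon that they span.*

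*Proof* (a) Three of the five vectors $\hat v_i$ lie in the same cone, say $L$, and they span extreme rays of $L$. Let $w$ be any other vertex, so that $\hat w\in L\cup-L$. The four points form a convex quadrilateral. Naming the first three $a,b,c$ with $c$ opposite to $w$, we have $\hat w+\gamma\hat c=\alpha\hat a+\beta\hat b$ for some $\alpha,\beta,\gamma>0$. If $-\hat w\in L$, this contradicts the extremality of $\hat c$. So $\hat w\in L$ for every vertex $w$, and validity follows from the convexity of $L$.

(b) These quadratics form a one-dimensional space, spanned by some $q$. The real zeros of a nonzero singular form lie on at most two lines, so $q$ is nonsingular. Since it has real zeros, it is indefinite, and one of $\pm q$ is a conic. By (a), applied to the pentagon, the pentagon lifts into $L$. Its interior then lifts into the interior of $L$. □

The next lemma describes the members of $\mathcal E(P)$ through four given vertices.

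**Lemma 2** *Let $m\ge5$, and let $a,b,c,d$ be distinct vertices in cyclic order. Let $I$ be the set of vertices strictly between $a$ and $b$ or strictly between $c$ and $d$.*

*(a) If $I=\emptyset$, then exactly one $q\in\mathcal E(P)$ vanishes at $a,b,c,d$.*

*(b) Suppose that $I\ne\emptyset$ and that some $q\in\mathcal E(P)$ vanishes at $a,b,c,d$ and nowhere on $I$. Then some $q'\in\mathcal E(P)$ satisfies $\{a,b,c,d\}\subseteq V(q')\subseteq\{a,b,c,d\}\cup I$.*

*Proof* Let $\ell_{ab},\ell_{bc},\ell_{cd},\ell_{da}$ be affine functions that vanish on the sides of the quadrilateral $abcd$ and are positive inside it. Put $g:=\ell_{ab}\ell_{cd}$ and $h:=\ell_{bc}\ell_{da}$. Let $J$ be the set of vertices outside $I\cup\{a,b,c,d\}$. Then $g<0<h$ on $I$ and $h<0<g$ on $J$.

For $w\in I\cup J$, put $\tau(w):=-g(w)/h(w)>0$. By Lemma 1(b), the conic through $a,b,c,d,w$ is $g+\tau(w)h$. By Lemma 1(a), it is valid if and only if

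$$\max_I\tau\ \le\ \tau(w)\ \le\ \min_J\tau.$$

If $I=\emptyset$, this singles out the value $\min_J\tau$, which proves (a). In (b), the conic $q$ has a fifth vertex in $J$ and none in $I$, so $\max_I\tau<\min_J\tau$. We take $q':=g+(\max_I\tau)h$. □

We also need to compare two conics around a common interior point, which we take to be the origin. If $(1,0,0)$ is interior to $L$, define

$$\gamma(x):=\min\{t:(t,x)\in L\}.$$

This function is finite, continuous, and positively homogeneous. We have $\hat x\in L$ if and only if $\gamma(x)\le1$, with equality exactly on the boundary of $L$.

**Lemma 3** *Let $q\ne q'$ be conics whose cones $L,L'$ contain $(1,0,0)$ in their interiors. Then $\delta:=\gamma-\gamma'$ has at most four zeros on the unit circle. If it has four, it changes sign at each of them.*

*Proof* The zeros correspond to common boundary rays of $L$ and $L'$. No three such rays are coplanar, so five of them would force $q=q'$.

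Suppose that there are four. Let $g$ be the product of a linear form vanishing on two of the rays and a linear form vanishing on the other two. The quadratic forms vanishing on all four rays are spanned by $q$ and $g$, so $q'=\mu q+\nu g$ with $\nu\ne0$. On the boundary of $L$ we have $q'=\nu g$, which changes sign at each of the four rays. Near such a ray, $q'$ has the same sign at $(\gamma(x),x)$ as $\delta(x)$. □

Finally, valid quadratics that are not conics add nothing to the relaxation.

**Lemma 4** *Let $F\subset\mathbb R^2$ be compact and convex with nonempty interior. If a valid quadratic $q$ is not a conic, then $q=p+\lambda fg$, where $p\succeq0$, $\lambda\ge0$, and $f,g$ are valid affine functions.*

*Proof* We may assume $q\not\succeq0$. Since $q$ is positive somewhere on $F$ and is not a conic, it has exactly one negative eigenvalue. Hence $\{z:z^Tqz<0\}=C\cup-C$ for an open convex cone $C$.

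The cone $K$ generated by $\{\hat x:x\in F\}$ misses both $C$ and $-C$. Separation gives linear forms $f,g$ that are nonnegative on $K$, with $f<0$ on $C$ and $g<0$ on $-C$. Thus $z^Tqz<0$ implies $f(z)g(z)<0$. Since $fg>0$ in the interior of $K$, the S-lemma [12] gives $\lambda\ge0$ with $q-\lambda fg\succeq0$. □

## 4 The result

We first show that $\kappa(P)=|\mathcal E(P)|$, and then we count $\mathcal E(P)$. Propositions 1 and 2 give sufficiency and necessity, respectively.

**Proposition 1** $\mathcal R(P,\mathcal E(P))=\mathcal H(P)$.

*Proof* Let $Y\in\mathcal R(P,\mathcal E(P))$. By separation, it suffices to prove $q\bullet Y\ge0$ for every valid $q$. The valid quadratics form a closed pointed cone, so we may assume that $q$ spans an extreme ray. By Lemma 4, we may also assume that $q$ is a conic. We claim that $q\in\mathcal E(P)$.

Otherwise $|V(q)|\le4$, and some quadratic $p$ that is not a multiple of $q$ vanishes on $V(q)$. For $i\ne j$, the vectors $\hat v_i,\hat v_j\in L$ are linearly independent, so $\hat v_i^Tq\,\hat v_j>0$ by the Cauchy–Schwarz inequality. For small $\epsilon>0$, it follows that

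$$\hat v_i^T(q\pm\epsilon p)\,\hat v_j\ge0\qquad\text{for all }i,j,$$

including $i=j$. So both $q+\epsilon p$ and $q-\epsilon p$ are valid, which contradicts extremality. □

**Proposition 2** *If $\mathcal G$ is a finite family of valid quadratics with $\mathcal R(P,\mathcal G)=\mathcal H(P)$, then $\mathcal G$ contains a positive multiple of every $q\in\mathcal E(P)$.*

*Proof* Let $Z$ be the average of $\hat v_i\hat v_i^T$ over five indices in $V(q)$. Then $Z\succ0$ and $q\bullet Z=0$. Every RLT constraint is strict at $Z$, because two edges contain at most four vertices.

By Lemma 1(b), $g\bullet Z>0$ for every nonzero valid $g$ that is not a positive multiple of $q$. If $\mathcal G$ contained no such multiple, every $Y$ close to $Z$ would be feasible. Some of these satisfy $q\bullet Y<0$ and so lie outside $\mathcal H(P)$. □

**Theorem 1** *For every convex polygon $P$, the family $\mathcal E(P)$ is, up to scaling, the unique smallest family that makes the relaxation exact. In particular, $\kappa(P)=|\mathcal E(P)|$.*

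*Proof* The family is finite by Lemma 1(b). Now combine Propositions 1 and 2. □

The count rests on the following lemma.

**Lemma 5** *Let $i\ge2$ and $i+2\le j\le m-1$. There is exactly one $q\in\mathcal E(P)$ such that $V(q)$ contains $i$ and $j$ and meets each of*

$$A:=\{1,\dots,i-1\},\qquad B:=\{i+1,\dots,j-1\},\qquad C:=\{j+1,\dots,m\}.$$

*Proof* For $(a,b,c)\in A\times B\times C$, let $q_{abc}$ be the conic through $a,i,b,j,c$. Place the origin at the midpoint of $v_iv_j$. This point is interior to each of the pentagons involved, so Lemma 3 applies to any two of these conics. Seen from the origin, $v_1,\dots,v_m$ appear in cyclic order.

For uniqueness, suppose that $q=q_{abc}$ and $q'=q_{a'b'c'}$ are both valid. Then $\delta=\gamma-\gamma'$ satisfies $\delta(v_a)\ge0\ge\delta(v_{a'})$. So $\delta$ vanishes in some direction in the closed sector from $v_1$ to $v_{i-1}$. The same holds for the sectors of $B$ and $C$. Together with the directions of $v_i$ and $v_j$, this gives five zeros, so $q=q'$.

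For existence, let $u$ be the midpoint of the edge $v_mv_1$, and choose $q=q_{abc}$ to minimize $\gamma(u)$. Suppose that $\gamma(v_w)>1$ for some vertex $w$. Replace by $w$ whichever of $a,b,c$ lies in the same set as $w$, and call the new conic $q'$. Then $\delta=\gamma-\gamma'$ vanishes at the four retained vertices, and $\delta(v_w)>0$. By Lemma 3, its sign alternates over the four open sectors that these vertices determine.

If $w\in A\cup C$, then $u$ and $v_w$ lie in the same sector. If $w\in B$, the retained vertices are $a,i,j,c$. Then $v_w$ lies between $i$ and $j$, and $u$ lies in the opposite sector, between $c$ and $a$. In both cases $\delta(u)>0$, which contradicts the choice of $q$. Hence $\gamma\le1$ at every vertex, and $q$ is valid. □

**Theorem 2** *For every convex polygon $P$ with $m$ vertices,*

$$\sum_{q\in\mathcal E(P)}\binom{|V(q)|-3}{2}=\binom{m-3}{2}.\tag{1}$$

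*Proof* In a linearly ordered set of size $k\ge3$, there are $\binom{k-3}2$ ways to choose two nonconsecutive elements, neither of them first or last. So Lemma 5 concerns $\binom{m-3}2$ pairs $(i,j)$, and it assigns exactly $\binom{|V(q)|-3}2$ of them to $q$. □

Equation (1) by itself would permit a bounded number of conics, each through a constant fraction of the vertices. We now exclude this.

**Proposition 3** *If $m\ge6$ and the vertices of $P$ do not all lie on one conic, then $|\mathcal E(P)|\ge m-3$.*

*Proof* By Lemma 2(a), some $q_0\in\mathcal E(P)$ vanishes at four consecutive vertices. It does not vanish at all vertices, so after a cyclic relabeling,

$$\{m-1,m,1,2\}\subseteq V(q_0),\qquad3\notin V(q_0).$$

We construct an injection $\varphi:\{2,\dots,m-2\}\to\mathcal E(P)$.

Given $j$, let $q_j$ be the unique member of $\mathcal E(P)$ through $m,1,j,j+1$. We choose a maximal interval $G=\{s+1,\dots,t-1\}$ of vertices outside $V(q_j)$, so that $s,t\in V(q_j)$. The rule depends only on the conic $q_j$:

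1. If $2\notin V(q_j)$, take the interval containing $2$. Then $s=1$ and $t\le j$.
2. If $2\in V(q_j)$ and $m-1\notin V(q_j)$, take the interval containing $m-1$. Then $s\ge j+1$ and $t=m$.
3. If $2,m-1\in V(q_j)$, then $q_j=q_0$ by Lemma 2(a). Take the interval containing $3$. Then $s=2$, and $t\le j$ because neither $j$ nor $j+1$ lies in $G$.

If $\{s,t\}$ meets $\{j,j+1\}$, put $\varphi(j):=q_j$. In this event, $j=t$ under rules 1 and 3, and $j=s-1$ under rule 2. Otherwise, apply Lemma 2(b) to the vertices $s,t,j,j+1$, for which $I=G$. This gives $\varphi(j)\in\mathcal E(P)$ with

$$\{s,t,j,j+1\}\subseteq V(\varphi(j))\subseteq\{s,t,j,j+1\}\cup G.\tag{2}$$

It remains to recover $j$ from $V:=V(\varphi(j))$. When (2) is used under rule 1 or 3, we have $m\notin V$ and $j+1=\max V$. When it is used under rule 2, we have $m\in V$, $1\notin V$, and $j=\min V$. When $\varphi(j)=q_j$, we have $1,m\in V$. The conic then determines the rule and the pair $(s,t)$, and hence $j$. These three situations are distinguished by $V\cap\{1,m\}$, so $\varphi$ is injective. □

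Putting the pieces together gives the main result.

**Corollary 1** *Let $P$ be a convex polygon with $m\ge5$ vertices. If all vertices lie on one conic, then $\kappa(P)=1$. Otherwise,*

$$m-3\le\kappa(P)\le\binom{m-3}2.$$

*For $m\ge6$, the upper bound is attained whenever no six vertices lie on a conic. The lower bound is attained whenever $m-1$ vertices lie on the unit circle and the remaining vertex lies inside it.*

*Proof* The first claim follows from Lemma 1 and Theorem 1. The bounds follow from Theorem 1, Proposition 3, and (1). If no six vertices lie on a conic, every term of (1) equals 1.

In the last case, the circle contributes $\binom{m-4}2$ to (1). Any other member of $\mathcal E(P)$ shares at most four points with the circle, so it contains exactly five vertices. There are therefore $\binom{m-3}2-\binom{m-4}2=m-4$ other members. □

Thus, for $m\ge6$, moving one vertex of an inscribed polygon inward by an arbitrarily small amount raises $\kappa$ from $1$ to $m-3$. Nonlinear semidefinite constraints in $(x,X)$ cannot shorten the description either.

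**Corollary 2** *For a convex polygon $P$ with $m$ vertices, the least order of a linear matrix inequality in $(x,X)$ that defines $\mathcal H(P)$ is $3+\binom m2+\kappa(P)$.*

*Proof* Proposition 1 gives a block-diagonal inequality of this order. Conversely, let $\mathcal H(P)=\{Y:A(Y)\succeq0\}$. After removing the common kernel of the matrices $A(Y)$, we may assume $A\succ0$ on the interior. Then $\det A$ is a nonzero polynomial that vanishes on the boundary.

The boundary contains an open piece of each hyperplane $q\bullet Y=0$, for $q\in\mathcal E(P)$ and for $q=\ell_i\ell_j$ with $i<j$. Indeed, each such $q$ is determined up to scaling by its zeros in $P$. The boundary also contains an open piece of the irreducible cubic $\det Y=0$, namely the points with $x$ interior to $P$ and $X=xx^T+dd^T$ for small $d\ne0$. All of these polynomials therefore divide $\det A$, whose degree is at most the order of $A$. □

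We close the section with an explicit family that attains the upper bound. For an integer $M\ge5$, let $h:=1/M$ and

$$P_M:=\operatorname{conv}\{(\tau,\tau^3):\tau=0,h,2h,\dots,1\}.$$

Write $q[\tau]:=q(\tau,\tau^3)$. This identifies the quadratics with the polynomials in $\tau$ of degree at most six that have no $\tau^5$ term.

**Lemma 6** *The members of $\mathcal E(P_M)$ are given by*

$$q[\tau]=\tau\,(\tau+2s+2t+2h)\,(\tau-s)(\tau-s-h)\,(\tau-t)(\tau-t-h),\tag{3}$$

*where $s,t$ are grid points with $0<s$ and $s+h<t<1$.*

*Proof* For a set $S$ of five nonnegative numbers with sum $\sigma$, define $q_S[\tau]:=(\tau+\sigma)\prod_{s\in S}(\tau-s)$. By Lemma 1(b), $q_S$ is nonzero at the average of the five points, and it is a conic exactly when this value is positive. By continuity, the sign does not depend on $S$. For $S=\{0,1,2,3,4\}$ we have

$$q_S=x_2^2-65x_1x_2-476x_1^2+240x_1+300x_2,$$

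and $q_S(2,20)=2376>0$. So every $q_S$ is a conic.

Now let $S$ consist of grid points. By Lemma 1(a), $q_S$ is valid if and only if every grid point outside $S$ has an even number of elements of $S$ above it. This holds exactly when $S$ consists of $0$ and two disjoint pairs of adjacent grid points. □

## 5 Three extensions

### 5.1 A fixed number of redundant constraints

When $\mathcal G$ is too small to be exact, we measure its quality by

$$\operatorname{gap}(P,\mathcal G):=\sup_f\ \frac{\min_Pf-\inf\{f\bullet Y:Y\in\mathcal R(P,\mathcal G)\}}{\max_Pf-\min_Pf},$$

where $f$ ranges over the nonconstant quadratics. The lower bound below adapts the hiding-set argument of Kaibel and Weltge [9].

**Theorem 3** *There are absolute constants $c_0,C_0>0$ such that, for every $N\ge1$:*

*(a) every convex polygon $P$ has a family $\mathcal G$ of at most $N$ valid quadratics with $\operatorname{gap}(P,\mathcal G)\le C_0/N$;*

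*(b) for $M=10\lceil\sqrt N\rceil$, every family $\mathcal G$ of at most $N$ quadratics valid for $P_M$ has $\operatorname{gap}(P_M,\mathcal G)\ge c_0/N$.*

*Proof* (a) The gap is affinely invariant. By John's theorem, we may assume that $P$ contains the unit disk and lies in the concentric disk of radius 2. Let $k$ be the largest integer with $\binom{k-3}2\le N$, so that $k\ge5$ and $k^2>2N$. By Dudley's approximation theorem [8], some polygon $P'\supseteq P$ with at most $k$ vertices lies within Hausdorff distance $O(k^{-2})$ of $P$.

Take $\mathcal G:=\mathcal E(P')$. Then $|\mathcal G|\le N$ and $\mathcal R(P,\mathcal G)\subseteq\mathcal R(P',\mathcal G)=\mathcal H(P')$. On quadratics modulo constants, the range over the unit disk is a norm. Hence the gradient of $f$ on $P'$ is bounded by an absolute constant times $\max_Pf-\min_Pf$, and (a) follows.

(b) Put $r:=\lceil\sqrt N\rceil$, so that $h=1/(10r)\le1/10$. Let $A$ and $B$ be the sets of even multiples of $h$ in $[\frac15,\frac25]$ and $[\frac35,\frac45]$, respectively. Each has $r+1$ elements. Let $W_\tau:=\hat x\hat x^T$ for $x=(\tau,\tau^3)$. For $(\alpha,\beta)\in A\times B$ and $\epsilon>0$, define

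$$Z_{\alpha\beta}:=\tfrac13(W_0+W_\alpha+W_\beta),\qquad Y_{\alpha\beta}:=(1+\epsilon)Z_{\alpha\beta}-\epsilon W_1.$$

The numbers $0,\alpha,\beta$ are at least $1/5$ apart. So any interval of length $h$ is at distance at least $1/20$ from two of them.

We first claim that $Y_{\alpha\beta}\in\mathcal R(P_M,\emptyset)$ when $\epsilon$ is below an absolute constant. By compactness, the least eigenvalue of $Z_{\alpha\beta}$ has a positive absolute lower bound. The edge functions of $P_M$ can be scaled so that

$$\ell[\tau]=(\tau-s)(\tau-s-h)(\tau+2s+h)\qquad\text{or}\qquad\ell[\tau]=\tau-\tau^3.$$

Each is at least $20^{-3}$ at two of $0,\alpha,\beta$ and is at most 3 at $\tau=1$. Thus any two edge functions satisfy $(\ell\ell')\bullet Z_{\alpha\beta}\ge20^{-6}/3$ and $(\ell\ell')\bullet W_1\le9$. The claim follows.

Next let $q$ be as in (3). We claim that $q\bullet Z_{\alpha\beta}$ is either $0$ or at least $c_1h^2$, for an absolute constant $c_1>0$. The product of the first two factors of (3) is at least $1/25$ at $\alpha$ and at $\beta$. On the grid, each of

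$$\pi_1:=(\tau-s)(\tau-s-h),\qquad\pi_2:=(\tau-t)(\tau-t-h)$$

is either $0$ or at least $2h^2$. Each is also at least $1/400$ at $\alpha$ or at $\beta$. If both are that large at the same point, then $q$ is bounded below there by an absolute constant. Otherwise, one of them is that large at each of the two points, and each of $q[\alpha],q[\beta]$ is $0$ or at least $2h^2/10^4$. This proves the claim. The value $0$ occurs for at most one pair $(\alpha,\beta)$, because $q$ vanishes at exactly two positive even multiples of $h$.

Now take $\epsilon:=c_2h^2$ for a sufficiently small absolute constant $c_2>0$. Since $q[1]\le5$, the midpoint $Y$ of the matrices for two distinct pairs satisfies

$$q\bullet Y\ge\tfrac12c_1h^2-5\epsilon\ge0\qquad\text{for all }q\in\mathcal E(P_M).$$

By Proposition 1, this midpoint lies in $\mathcal H(P_M)$. Consequently, a valid quadratic cuts off $Y_{\alpha\beta}$ for at most one pair. As $(r+1)^2>N$, some $Y_{\alpha\beta}$ lies in $\mathcal R(P_M,\mathcal G)$.

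For that pair, let $f$ be the conic (3) with $s=\alpha$ and $t=\beta$. Its minimum over $P_M$ is $0$, and its maximum is bounded by an absolute constant. Moreover, $f\bullet Y_{\alpha\beta}=-\epsilon f[1]\le-\epsilon/200$. Since $h^2\ge1/(400N)$, part (b) follows. □

### 5.2 Feasible sets with a circular arc

Consider $(T_m)$ with $n=2$. Assume that its feasible set $F$ has nonempty interior and that the lines $\ell_i=0$ are distinct. Call $p\in F$ a *crossing* if $\|p\|<1$ and two linear constraints are active at $p$.

**Proposition 4** *If $F$ has a crossing and is not a polygon, then $\mathcal R(F,\mathcal G)\ne\mathcal H(F)$ for every finite family $\mathcal G$ of valid quadratics.*

*Proof* Suppose that equality holds. By Lemma 4, we may assume that $\mathcal G$ consists of conics. Consider the convex cone generated by $\mathcal G$, the squares of affine functions, and the products of two valid affine functions. It is closed, because its nonzero generators form a compact set once they are scaled to have integral 1 over $F$.

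This cone contains every valid quadratic. Otherwise, take a separating matrix, add a small multiple of a point of $\mathcal H(F)$, and rescale to obtain a point of $\mathcal R(F,\mathcal G)\setminus\mathcal H(F)$.

Let $p$ be a crossing. The boundary of $F$ contains an open arc of the unit circle. Choose $w$ on this arc so that no member of $\mathcal G$ other than the circle vanishes at $w$. Then no member of $\mathcal G$ vanishes at both $p$ and $w$.

Let $f$ be the sum of two constraint functions active at $p$, let $t(x):=1-w^Tx$, and let $\ell\ne0$ be affine with $\ell(p)=\ell(w)=0$. On $F$, the function $f$ is at least a positive multiple of $\|x-p\|$, and $t\ge\frac12\|x-w\|^2$. Also, $|\ell|$ is at most a multiple of the smaller of these two distances, while the larger is at least $\frac12\|p-w\|$. Hence $q:=ft-\epsilon\ell^2$ is valid for some $\epsilon>0$.

Write $q$ as a sum of positive multiples of generators. Every term vanishes at $p$ and $w$, so it is a square or a product. In a product, one factor vanishes at $w$ and is therefore a multiple of $t$. Thus all terms are nonnegative on the line $t=0$. But $q=-\epsilon\ell^2$ on that line, which is negative except at $w$. This is a contradiction. □

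**Corollary 3** *Under the assumptions of this subsection, $(R_m)$ is exact if and only if $F$ has no crossing, or $F$ is a triangle or a quadrilateral.*

*Proof* Without a crossing, exactness is [6, Prop. 3]. Triangles and quadrilaterals have $\mathcal E(F)=\emptyset$. Suppose now that $F$ has a crossing. If $F$ is not a polygon, Proposition 4 applies. If $F$ is a polygon with at least five vertices, then the crossing is a vertex, and Lemma 2(a) gives a member of $\mathcal E(F)$ through it. That conic is not the unit circle, so Proposition 2 applies. □

### 5.3 Polytopes of higher dimension

For a tetrahedron, the semidefinite and RLT constraints are exact [1]. For every three-dimensional polytope, $\mathcal H(P)$ has a semidefinite description with auxiliary variables [1]. Anstreicher and Puges [2] use this description to derive inequalities in $(x,X)$ for the cube. For simplices of dimension at least four, even auxiliary variables do not suffice [3].

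We show that, without auxiliary variables, the obstruction already appears in dimension three. The last step of the proof is a standard argument about algebraic boundaries; see [13].

**Theorem 4** *If $P\subset\mathbb R^n$ is a polytope of dimension $n\ge3$ other than a tetrahedron, then no linear matrix inequality in $(x,X)$ defines $\mathcal H(P)$.*

*Proof* For a pointed polyhedral cone $K$, let $\operatorname{CP}(K)$ be the convex cone generated by $\{zz^T:z\in K\}$. Call $K$ *good* if $\operatorname{CP}(K)=\{U:A(U)\succeq0\}$ for some linear map $A$. If the theorem fails for $P$, homogenization shows that the cone over $P$ is good. Sections of a good cone by subspaces are good, since it suffices to restrict the range of $U$. In particular, its faces are good.

*Step 1: limits.* Let $K_t$, $t>0$, be invertible linear images of a full-dimensional good cone. Suppose that suitably scaled generators of $K_t$ converge as $t\to0$ to nonzero vectors generating a pointed, full-dimensional cone $K_0$. We claim that $K_0$ is good.

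Some linear form is positive on all the limiting generators. It follows that $\operatorname{CP}(K_0)$ is the set of limits of convergent sequences $U_t\in\operatorname{CP}(K_t)$. Fix $U_0$ in its interior. For small $t$, a fixed ball about $U_0$ lies in $\operatorname{CP}(K_t)$.

The cones $\operatorname{CP}(K_t)$ have defining maps $A_t$ of a common order, which we may normalize so that $A_t(U_0)=I$. The fixed ball makes the $A_t$ bounded, so a subsequence converges to some $A_0$. Clearly $A_0\succeq0$ on $\operatorname{CP}(K_0)$. Conversely, if $A_0(U)\succeq0$ and $\epsilon>0$, then $A_t(U+\epsilon U_0)\succ0$ for small $t$ in the subsequence. So $U+\epsilon U_0\in\operatorname{CP}(K_0)$, and letting $\epsilon\to0$ proves the claim.

*Step 2: reduction to a pyramid.* Let $K$ be good. Stretching a coordinate that vanishes on a facet $K'$ gives the limit $\mathbb R_+\times K'$. Shrinking along an extreme ray gives the limit $\mathbb R_+\times K'$, where $K'$ is now the cone over the vertex figure. By Step 1, both limits are good.

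A three-dimensional polytope other than a tetrahedron has a facet or a vertex figure with at least four sides. If $n\ge4$, then either $P$ has such a three-dimensional face, or a four-dimensional face of $P$ has a tetrahedral facet. In the latter case $\mathbb R^5_+$ is good, and so is its section $z_1+z_3=z_2+z_4$. In every case, $\mathbb R_+\times K'$ is good for the cone $K'$ over some polygon with at least four vertices.

*Step 3: a moving cut.* For $b\in\mathbb R^3$, let $K_b:=\{u\in K':b^Tu\ge0\}$ and $T_bu:=(b^Tu,u)$. Then $U\in\operatorname{CP}(K_b)$ if and only if $T_bUT_b^T\in\operatorname{CP}(\mathbb R_+\times K')$. Taking principal minors, we see that

$$S:=\{(b,U):U\in\operatorname{CP}(K_b)\}$$

is defined by finitely many inequalities $g_i\ge0$, where the $g_i$ are nonzero polynomials.

Let $u_0,\dots,u_4$ be consecutive generators of $K'$, with $u_0=u_4$ for a quadrilateral. Define

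$$y(b):=(b^Tu_1)u_0-(b^Tu_0)u_1,\qquad z(b):=(b^Tu_3)u_4-(b^Tu_4)u_3.$$

Viewing symmetric $3\times3$ matrices as vectors in $\mathbb R^6$, put

$$D(b,U):=\det\left[\,U,\ u_1u_1^T,\ u_2u_2^T,\ u_3u_3^T,\ yy^T,\ zz^T\right].$$

We exhibit two zeros of $D$ at which the linear form $D(b,\cdot)$ is nonzero.

First, choose $b'$ positive on $u_1,u_2,u_3$ and negative on the other generators. For $b$ near $b'$, the cone $K_b$ is pentagonal with generators $y,u_1,u_2,u_3,z$, and $D(b,\cdot)$ is a nonzero multiple of the linearization of its conic. Let $U'$ be the sum of the five rank-one matrices at $b'$. The semidefinite and RLT constraints are strict at $U'$. By Proposition 1, near $(b',U')$ the set $S$ coincides with one closed side of the hypersurface $D=0$.

Second, choose $b''$ zero on $u_2$ and positive on all other generators. We may also arrange that it does not vanish on the line $\operatorname{span}(u_0,u_1)\cap\operatorname{span}(u_3,u_4)$. Then $y,z,u_2$ are pairwise independent vectors in the plane orthogonal to $b''$. So the quadratic forms vanishing on $y,u_1,u_2,u_3,z$ are the multiples of $(b''^Tu)\,d(u)$, where $d$ is a linear form vanishing on $u_1$ and $u_3$. Thus $D(b'',\cdot)$ is a nonzero multiple of the linearization of this product.

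The product takes both signs in the interior of $K'$, because $u_1u_3$ is a diagonal. Choose six interior vectors $u$, with both signs represented, whose matrices $uu^T$ are linearly independent. Some strictly positive combination $U''$ of these matrices satisfies $D(b'',U'')=0$. The six vectors remain in $K_b$ for $b$ near $b''$, so $(b'',U'')$ is interior to $S$.

*Step 4: the contradiction.* Divide $D$ by the greatest common divisor of its coefficients as a linear form in $U$. The quotient $D_0$ is irreducible, and both points of Step 3 are smooth real zeros of $D_0$. Write $g_i=D_0^{k_i}\tilde g_i$ with $D_0\nmid\tilde g_i$. The real zeros of $D_0$ near a smooth real zero are Zariski dense in its hypersurface. So each of the two points is a limit of smooth real zeros of $D_0$ at which no $\tilde g_i$ vanishes.

If all $k_i$ were even, $S$ would contain both sides of the hypersurface, or neither, near such a zero close to $(b',U')$. Hence some $k_i$ is odd. But then $g_i$ changes sign arbitrarily close to $(b'',U'')$, which is interior to $S$. This contradiction completes the proof. □
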